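# The Optimal Error of Relationship Privacy for Queries with Joins

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how accurately a join query can be answered, on every database, when privacy is required against adversaries with bounded prior knowledge. Rastogi, Hay, Miklau and Suciu achieved error $O(\log^g m)$ for *stable* queries with $g$ subgoals over a domain of size $m$, with an additive slack $\gamma>0$ in the privacy guarantee. We give a polynomial-time algorithm that handles every conjunctive query with disequalities, tolerates stronger adversaries, and allows $\gamma=0$. For constant $\gamma$ it lowers the error bound of every stable query.

We also prove that, for fixed $\epsilon$, the error is optimal up to a constant factor for large classes of queries. These include full self-join-free joins and counts of directed paths, cycles and cliques. For triangles, where the earlier bound was $O(\log^3 m)$, the optimal error is $\Theta(\log m)$ for constant $\gamma$ and $\Theta(\log^{3/2}m)$ for $\gamma=0$.

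**Keywords:** adversarial privacy, join queries, subgraph counting, lower bounds

## 1. INTRODUCTION

One tuple can take part in many answers to a join. Differentially private algorithms [7] must therefore make large errors on some databases, although they can be accurate on others [14, 12, 6]. To be accurate on *every* database, an algorithm has to assume something about the adversary.

**Application: Counting patterns in a social network**

Let $R(x,y)$ hold the edges of a directed graph on $m$ nodes. An analyst may want the number of triangles ($\Delta$), directed two-edge paths ($\vee$), $i$-cycles ($c_i$), $i$-cliques ($K_i$), or copies of a connected pattern with $i$ nodes and $j$ edges ($h_{i,j}$). Another example is the number of nodes reached from a node $z$ by a walk of length $i$ ($d_{i,z}$). Under differential privacy the worst-case error is at least linear in $m$ already for $\Delta$ and $\vee$.

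Rastogi et al. [16] considered adversaries who know at most $\log m$ tuples, give every other tuple probability below $\log m/m$, and have negatively correlated beliefs. Their main theorem limits the posterior probability of a tuple to $e^\epsilon$ times its prior plus $\gamma$. It applies to stable queries with $g$ subgoals, and the error is $O(\log^g m/\epsilon)$ except with probability $O(1/(\gamma m))$. We know of no later improvement in this model, and of no lower bounds for it. We contribute the following.

▶ We give an algorithm for all conjunctive queries with disequalities. Its error is determined by linear programs of constant size. It permits $\gamma=0$, any number of known tuples, and polynomially larger prior probabilities.

▶ For stable queries and constant $\gamma$, the error is at most $O(\log^{g-1}m)$. For connected patterns the exponent is bounded by the number of nodes. For $K_i$ it falls from order $i^2$ to $i/2-1$.

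▶ We prove matching lower bounds against all algorithms. For fixed $\epsilon$ and every $\gamma\le1/2$, they determine the optimal error of $\Delta$, $\vee$, $c_i$, $K_i$ and $d_{i,z}$, among many other queries.

Section 2 states the results and Section 3 proves them. Section 4 gives two extensions, and Section 5 covers related work and what remains open.

## 2. MAIN RESULTS

### 2.1 Background

Fix a schema with relations of positive arity over a domain $D$ of size $m$. An instance $I$ is a set of tuples. Let $q$ be a satisfiable conjunctive query with disequalities. It has $g$ subgoals and $v\ge1$ variables, each of which occurs in a subgoal.

A *witness* in $I$ is an assignment of all variables that satisfies the disequalities and sends every subgoal into $I$. The answer $q(I)$ is the number of distinct restrictions of witnesses to the head variables. The query is *full* if all variables are in the head.

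A *pattern* $h$ is a loop-free directed graph with at least two edges. Its *subgraph query* is the full query with one subgoal per edge and all variables required to be distinct. Connectivity, cycles and leaves of $h$ refer to the underlying undirected multigraph.

Write $L=\ln m$. Two parameters bound the adversary:
$$\delta=L/m^{\alpha}\quad\text{for a fixed }\alpha\in(0,1],\qquad\text{and an integer } k\ge\lfloor L\rfloor .$$
The *standard parameters* are those of [16], namely $\alpha=1$ and $k=\lfloor L\rfloor$. The privacy parameters satisfy $m^{-v}\le\epsilon\le1$ and $0\le\gamma\le1/2$. (For smaller $\epsilon$, an error of $1/\epsilon$ exceeds the range of $q$.) Define
$$\eta=\ln(e^\epsilon+\gamma/\delta),\qquad s=\lfloor L/\max(1,\eta)\rfloor .$$

Hidden constants depend only on $q$, $\alpha$ and the schema, and $m$ is sufficiently large. Thus $\epsilon\le\eta\le L$ and $1\le s\le\min(L,k)$. With standard parameters, a constant $\gamma>0$ gives $s=1$, and $\gamma=0$ gives $s=k$.

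An *image* of $q$ is a set $F$ of subgoals obtained by identifying variables with one another or with constants of $q$, without violating a disequality. The trivial identification is allowed. An *embedding* of $F$ in $I$ is an injective assignment of $vars(F)$ that avoids the constants of $q$ and sends $F$ into $I$. It sends distinct subgoals to distinct tuples. Every witness comes from an embedding of one of $O(1)$ images. A subgraph query has only its pattern as an image.

**DEFINITION 2.1 (EXPOSURE).** *A* plan *consists of an image $F$, a set $S\subseteq F$, a subgoal $a\in S$, and reals $n_x\in[1,m]$ for $x\in vars(F)$, such that*
$$\prod_{x\in vars(a)}n_x\le s,\qquad \prod_{x\in vars(b)}n_x\le k\quad\text{for all }b\in S .$$
*Its* weight *is $\delta^{|F\setminus S|}\prod_x n_x$. The* exposure *$M=M_q(s)$ is the largest weight of a plan.*

In a plan, variable $x$ ranges over $n_x$ values. The tuples for $S$ are known to the adversary, and the others are present with probability about $\delta$. The weight is then the expected number of witnesses, all of which pass through at most $s$ tuples.

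After taking logarithms, $M$ is the maximum of $O(1)$ linear programs. Giving one variable the value $s$, with $S=F$, shows that $M\ge s$.

### 2.2 Algorithm

We use the linear-programming truncation developed for differential privacy in [13, 4, 5]. For an integer $\tau$, let $q_\tau(I)$ be the largest total of nonnegative weights that can be placed on the witnesses in $I$ subject to two rules:

- the witnesses using any one tuple have total weight at most $\tau$;
- the witnesses with any one head value have total weight at most $1$.

The constant $C$ below comes from Proposition 3.2.

> **Algorithm 2.1** Capped truncation (**Inputs:** $q$, $I$, $\epsilon,\gamma,\delta,k$)
>
> 1. Set $\tau=\lceil CM/s\rceil$ and $\lambda=s\tau$.
> 2. With probability $p=1/(2m)$, output a uniform element of $\{0,\dots,m^v\}$ and stop.
> 3. Draw an integer $N$ with $\Pr[N=n]\propto e^{-\eta|n|/\tau}$.
> 4. Output $\max\{\lfloor q_\tau(I)\rfloor,\ q(I)-\lambda\}+N$, clipped to $[0,m^v]$.

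Step 2 is from [16], and Step 3 is the geometric noise of [9]. The maximum in Step 4 caps the bias of truncation on every input. We will show that a bounded adversary is almost certain that the cap is inactive. For a fixed query the running time is polynomial in $m$.

#### 2.2.1 Utility

As in [16], an algorithm $A$ is *$(\Sigma,\Gamma)$-useful* if $\Pr[|A(I)-q(I)|\ge\Sigma]\le\Gamma/m$ for every instance $I$.

**THEOREM 2.2 (UTILITY).** *For every $q$, Algorithm 2.1 is $(\Sigma,1)$-useful with*
$$\Sigma=O\big(M_q(s)/\min(1,\eta)\big).$$

### 2.3 Adversarial Privacy

We keep the definitions of [16]. An adversary is a distribution $P$ on instances, and $P(t)$ is the probability that $t\in I$.

- $P$ is *planar* if all instances in its support have the same size.
- $P$ is *totally log-submodular* if, for every set $Q$ of tuples, the law $P_Q$ of $I\cap Q$ satisfies $P_Q(T)P_Q(T')\ge P_Q(T\cap T')P_Q(T\cup T')$ for all $T,T'\subseteq Q$.
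- $P$ is *$(\delta,k)$-bounded* if at most $k$ tuples have $P(t)=1$ and all others have $P(t)<\delta$.

The class with the first two properties is $\mathcal{PTLM}$.

**DEFINITION 2.3.** *An algorithm is* $(\epsilon,\gamma)$-private *if $P(t\mid O)\le e^\epsilon P(t)+\gamma$ for every output $O$, every tuple $t$ and every $(\delta,k)$-bounded $P\in\mathcal{PTLM}$.*

Our first main result needs no stability assumption.

**THEOREM 2.4 (PRIVACY).** *For every conjunctive query with disequalities, Algorithm 2.1 is $(\epsilon,\gamma)$-private.*

### 2.4 Discussion

Take standard parameters. For stable queries, Proposition 3.1 gives $M\le sL^{g-1}$, so the error is $O(L^g/\eta)$. At $\gamma=0$ this already meets the bound that [16] obtains with $\gamma>0$. For constant $\gamma$ it is $O(L^{g-1})$, with no dependence on $\epsilon$. The gain is often much larger, as Table 1 shows.

**Table 1: Worst-case error for standard parameters and constant $\epsilon,\Gamma$, with $L=\ln m$. Entries written with $\Theta$ are optimal over all algorithms.**

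| Query | [16], constant $\gamma>0$ | Here, constant $\gamma>0$ | Here, $\gamma=0$ |
|---|---|---|---|
| $\Delta$ | $O(L^3)$ | $\Theta(L)$ | $\Theta(L^{3/2})$ |
| $\vee$ | $O(L^2)$ | $\Theta(L)$ | $\Theta(L^2)$ |
| $c_i$, $i\ge3$ | $O(L^i)$ | $\Theta(L^{\lceil i/2\rceil-1})$ | $\Theta(L^{i/2})$ |
| $d_{i,z}$ | $O(L^i)$ | $\Theta(L^{i-1})$ | $\Theta(L^i)$ |
| $K_i$, $i\ge4$ | $L^{O(i^2)}$ | $\Theta(L^{i/2-1})$ | $\Theta(L^{i/2})$ |
| $h_{i,j}$ | $O(L^j)$ | $O(L^{i-2})$ | $O(L^{i-1})$ |

Rastogi et al. raise the question whether the poor accuracy for $d_{i,z}$ and $K_i$ at large $i$ can be avoided without restricting the adversary further. By Table 1, the best exponent of $\log m$ grows linearly in $i$ for both.

### 2.5 Optimality

A pattern $h$ is a *core* if it has no homomorphism to a graph obtained from $h$ by deleting an edge. Directed paths, directed cycles and tournaments are cores. Our second main result is the following.

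**THEOREM 2.5 (LOWER BOUND).** *Fix $\Gamma$. Every $(\epsilon,\gamma)$-private, $(\Sigma,\Gamma)$-useful algorithm for $q$ has $\Sigma=\Omega(M_q(s))$ if*

*(a) $q$ is full, has no self-joins, and has $g\ge2$; or*

*(b) $q$ is the subgraph query of a connected core.*

*With standard parameters, the same holds if*

*(c) $q$ is the subgraph query of a connected pattern without leaves;*

*(d) $q=d_{i,z}$; or*

*(e) $\gamma=0$, and $q$ is the subgraph query of a connected pattern that has an odd cycle or has more edges than nodes.*

In these cases the optimal error is $\Theta(M_q(s))$ whenever $\eta=\Omega(1)$. In particular, this holds for fixed $\epsilon$ and every admissible $\gamma$.

## 3. TECHNICAL RESULTS

For an image $F$ and $S\subseteq F$, write
$$u(S)=|vars(F)\setminus vars(S)|,\qquad \mu(S)=m^{u(S)}\delta^{|F\setminus S|}.$$

### 3.1 Exposure of Stable Queries

A *derivative* of a query is obtained by substituting constants for the variables of one subgoal and deleting that subgoal. A query is *stable* [16] if every image of every derivative of order at least one has no fewer subgoals than variables. Subgraph queries of connected patterns are stable, and so is
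$$d_{i,z}(x_i)=R(z,x_1)R(x_1,x_2)\cdots R(x_{i-1},x_i).$$

Let $\iota(h)$ be the fractional independence number of $h$. This is the maximum of $\sum_x y_x$ over $y_x\in[0,1]$ with $y_x+y_{x'}\le1$ on each edge. If $h$ has a cycle, let $h^\circ$ be the result of repeatedly deleting leaves.

**PROPOSITION 3.1.** *Take standard parameters.*

*(i) If $q$ is stable, then $M_q(s)\le sL^{g-1}$.*

*For the remaining parts, let $q$ be the subgraph query of a connected pattern $h$ on $i$ nodes.*

*(ii) $M_q(s)\le sL^{i-2}$.*

*(iii) If $h$ has a cycle and $j'$ edges outside $h^\circ$, then $M_q(k)=\Theta(L^{\iota(h^\circ)+j'})$.*

*(iv) If $h$ has no leaves, then $M_q(1)=\Theta(L^{\kappa})$, where $\kappa=\max_a\iota(h-vars(a))$ over the edges $a$ of $h$.*

*Proof.* (i) Let $S\subseteq F$ be nonempty, and regard its variables as fresh constants. Differentiate $q$ with respect to the subgoals that the identification sends into $S$, substituting as the identification prescribes. Completing the identification yields the subgoals $F\setminus S$, with $u(S)$ variables. If a required constant has disappeared from the derivative, use one common variable in its place; this only adds variables. Stability therefore gives $u(S)\le|F\setminus S|$, and so $\mu(S)\le L^{u(S)}$. The weight of the plan is at most $sk^{|S|-1}\mu(S)\le sL^{g-1}$.

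(ii) Contract $vars(S)$ to one node. The edges of $h\setminus S$ form a connected multigraph on $u(S)+1$ nodes, so $|h\setminus S|\ge u(S)$. The weight is at most $sk^{|vars(S)|-2}L^{u(S)}\le sL^{i-2}$.

(iii) If $|h\setminus S|>u(S)$, the weight is $L^{O(1)}/m<1$, and the plan is not optimal. So in an optimal plan the contracted multigraph is a tree. Equivalently, $S$ arises from $h$ by deleting leaves. Hence
$$h^\circ\subseteq S\quad\text{and}\quad h\setminus S\text{ is a forest}. \tag{1}$$
For $s=k$, the best weight with such an $S$ is $k^{\iota(S)}L^{|h\setminus S|}$. Restoring a leaf raises $\iota$ by at most one, so $S=h^\circ$ is best.

(iv) Statement (1) holds for every $s$, so $S=h$. Both ends of $a$ have $n_x=1$. The remaining constraints on $y_x=\log_k n_x$ are those defining $\iota(h-vars(a))$. ∎

For $\vee$ and $d_{i,z}$ the bound in (i) is attained. Let $S$ consist of the first subgoal, give its variables product $s$, and set all other $n_x=m$. The rest of Table 1 uses $\iota=n/2$ for cycles and cliques on $n\ge2$ nodes, and $\iota=\lceil n/2\rceil$ for a path on $n$ nodes.

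### 3.2 Proof of Privacy and Utility (Theorems 2.4 and 2.2)

Call a random set $H$ of tuples *$\delta$-spread* if $\Pr[T\subseteq H]\le\delta^{|T|}$ for every $T$. The main step bounds the combined influence of any $s$ tuples, even when they are chosen after $H$ is seen.

**PROPOSITION 3.2 (CONCENTRATION).** *There is a constant $C$ with the following property. Let $K$ be a fixed set of at most $k+1$ tuples, and let $H$ be $\delta$-spread. With probability at least $1-m^{-2v-2}$, for every set $Y$ of at most $s$ tuples, at most $CM$ witnesses in $K\cup H$ use a tuple of $Y$.*

This can be far smaller than $s$ times the influence of one tuple. With standard parameters, one edge may lie in $\Theta(L)$ triangles, while any $L$ edges together lie in only $O(L^{3/2})$.

The proof uses two lemmas. The first is the moment argument of Janson, Oleszkiewicz and Ruciński [11].

**LEMMA 3.3 (MOMENTS).** *Let $(W_f)$ be a finite family of sets of at most $g$ tuples, and let $X$ count the $f$ with $W_f\subseteq H$. Let $\ell\ge1$ be an integer and $\beta>0$. If $\sum_f\delta^{|W_f\setminus Z|}\le\beta$ whenever $|Z|\le g\ell$, then $\Pr[X\ge e^c\beta]\le e^{-c\ell}$ for all $c>0$.*

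*Proof.* We have
$$\mathbb E X^\ell\le\sum_{f_1,\dots,f_\ell}\ \prod_{j=1}^{\ell}\delta^{|W_{f_j}\setminus(W_{f_1}\cup\dots\cup W_{f_{j-1}})|}.$$
Summing over $f_\ell,\dots,f_1$ in turn gives $\mathbb EX^\ell\le\beta^\ell$. Apply Markov's inequality. ∎

The second uses the join size bound of Atserias, Grohe and Marx [2], in its dual form. Suppose that sets $X_j$ cover the variables, and that the restriction of an assignment to $X_j$ must lie in a given set of size at most $N_j$, where $N_j\ge1$. Then the number of assignments is at most the maximum of $\prod_xn_x$ over reals $n_x\ge1$ with $\prod_{x\in X_j}n_x\le N_j$ for all $j$.

**LEMMA 3.4 (COUNTING).** *Let $a\in S\subseteq F$, and let $Y,J$ be sets of tuples with $|Y|\le s$ and $|J|=O(k)$. Then $O(M/\mu(S))$ assignments of $vars(S)$ send $a$ into $Y$ and $S$ into $J$.*

*Proof.* Split $J$ into $O(1)$ parts of size at most $k$, and fix a part for each subgoal of $S$. Apply the join size bound with size $s$ for $vars(a)$, size $k$ for each $vars(b)$ with $b\in S$, and size $m$ for each single variable. Extend the maximizer by $n_x=m$ outside $vars(S)$. This gives a plan, so $\mu(S)\prod_{x\in vars(S)}n_x\le M$. ∎

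*Proof of Proposition 3.2.* There are $O(1)$ pairs of an image $F$ and a subgoal $a\in F$. Fix one. It suffices to show that, for any constant $c$, with probability $1-O(m^{-c})$ every $Y$ has $O(M)$ embeddings $f$ of $F$ in $K\cup H$ with $f(a)\in Y$. Constants may now depend on $c$. Throughout, $f$ ranges over injective assignments that avoid the constants of $q$.

**Case 1: $k\ge L^2$.** Fix $Y$ and put $\ell=\lceil L^2\rceil$. For each $f$ with $f(a)\in Y$, let $W_f=f(F)\setminus(K\cup Y)$.

If $|Z|\le g\ell$, then $J=K\cup Y\cup Z$ has size $O(k)$. Group the maps $f$ by $S=\{b:f(b)\in J\}$, which contains $a$. By Lemma 3.4, a group has $O(M/\mu(S))\cdot m^{u(S)}$ members, each with $|W_f\setminus Z|=|F\setminus S|$. Hence Lemma 3.3 applies with $\beta=O(M)$.

The count is therefore $O(M)$ except with probability $e^{-c'L^2}$, for a constant $c'$ of our choice. There are $m^{O(s)}=e^{O(L^2)}$ sets $Y$, so a union bound completes this case.

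**Case 2: $k<L^2$.** Here the union bound over $Y$ is too costly. We replace it by a closure argument modeled on that of Shelah and Spencer [17].

Call $S\subseteq F$ *safe* if $u(S)-u(S')\ge\alpha|S'\setminus S|$ whenever $S\subseteq S'\subseteq F$. Since $\delta=Lm^{-\alpha}$, a safe $S$ satisfies
$$L^{|S'\setminus S|}\mu(S')\le\mu(S). \tag{2}$$
Say that a tuple is *inside* $U\subseteq D$ if all its entries lie in $U$. Choose a constant $\theta\in(0,1]$ such that $\alpha j\ge(1+2\theta)w$ for all positive integers $j\le g$ and $w<\alpha j$. We claim that each of the following events has probability $1-O(m^{-c})$.

**(E1)** For every safe $S$, each assignment of $vars(S)$ has $O(\mu(S))$ extensions $f$ with $f(F\setminus S)\subseteq H$.

**(E2)** Every $U$ with $|U|\le L^3$ has at most $((1+\theta)|U|+C_0)/\alpha$ tuples of $H$ inside it, where $C_0=2c+2$.

For (E1), fix the assignment, and take $W_f=f(F\setminus S)$ and $\ell=\lceil L\rceil$. Given $Z$ with $|Z|\le g\ell$, group the extensions by $S'=S\cup\{b:f(b)\in Z\}$. A group has at most $(g\ell)^{|S'\setminus S|}m^{u(S')}$ members. By (2),
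$$\sum_f\delta^{|W_f\setminus Z|}\le\sum_{S'\supseteq S}(g\ell)^{|S'\setminus S|}\mu(S')=O(\mu(S)).$$
Lemma 3.3 and a union bound over $O(m^v)$ choices prove the claim.

For (E2), a set of size $n\le L^3$ has $L^{O(1)}$ possible tuples inside it, and $L^{O(1)}\delta\le m^{-\alpha/(1+\theta)}$. Put $j=\lceil((1+\theta)n+C_0)/\alpha\rceil$. The probability that some set of size $n$ has $j$ tuples of $H$ inside it is at most
$$m^n\,m^{-\alpha j/(1+\theta)}\le m^{-C_0/2}.$$
Summing over $n$ proves the claim.

Assume (E1) and (E2), and let $Y$ be arbitrary. Let $U_0$ consist of the constants of $q$ and all entries of tuples in $K\cup Y$, so that $|U_0|=O(k)$. Starting from $U=U_0$, repeat the following step as long as possible:

> Find a set $T\subseteq H$ of at most $g$ tuples, none inside $U$, whose entries include exactly $w<\alpha|T|$ elements outside $U$. Add these elements to $U$.

A step adds $w$ elements, where $1\le w<g$, and brings at least $(1+2\theta)w/\alpha$ new tuples of $H$ inside $U$. Suppose $n$ elements have been added in total and $|U|\le L^3$. Then (E2) gives
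$$(1+2\theta)n\le(1+\theta)(|U_0|+n)+C_0,$$
so $n=O(k)=O(L^2)$. Since each step adds fewer than $g$ elements, $|U|$ never reaches $L^3$. The process thus stops with $|U|=O(k)$. By (E2) again, the set $J$ of tuples of $K\cup H$ inside $U$ has size $O(k)$.

Now let $f$ embed $F$ in $K\cup H$ with $f(a)\in Y$. Put $S=\{b:f(b)\in J\}$. Then $a\in S$, and $f(F\setminus S)$ consists of tuples of $H$ that are not inside $U$.

For $S'\supseteq S$, the set $f(S'\setminus S)$ has $|S'\setminus S|$ tuples, whose entries include at most $u(S)-u(S')$ elements outside $U$. Because the process has stopped, $u(S)-u(S')\ge\alpha|S'\setminus S|$. So $S$ is safe.

For each safe $S$, Lemma 3.4 allows $O(M/\mu(S))$ restrictions of $f$ to $vars(S)$. By (E1), each has $O(\mu(S))$ extensions. The total is $O(M)$. ∎

Call an instance *typical* if, for every set $Y$ of at most $s$ tuples, at most $\lambda=s\tau$ witnesses use a tuple of $Y$.

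**LEMMA 3.5 (PRIORS).** *Let $P\in\mathcal{PTLM}$ be $(\delta,k)$-bounded, and let $P(t)>0$. Under both $P$ and $P(\cdot\mid t)$, the instance is typical except with probability $\xi=m^{-2v-2}$.*

*Proof.* Let $t_1,t_2\notin T$ be distinct. Apply log-submodularity to $T\cup\{t_1\}$ and $T\cup\{t_2\}$, with $Q=T\cup\{t_1,t_2\}$. It says that $t_1$ and $t_2$ have nonpositive covariance given $T\subseteq I$. Removing conditions one at a time gives $P(t_1\mid T\subseteq I)\le P(t_1)$ whenever the left side is defined. Hence $P(T\subseteq I)\le\prod_{t'\in T}P(t')$ for all $T$.

Let $K$ be the set of tuples of probability one. Then $I\setminus K$ is $\delta$-spread under $P$, and $I\setminus(K\cup\{t\})$ is $\delta$-spread under $P(\cdot\mid t)$. Apply Proposition 3.2, noting that $\lambda\ge CM$. ∎

**LEMMA 3.6 (TRUNCATION).** *We have $q_\tau\le q$. Replacing one tuple by another changes $\lfloor q_\tau\rfloor$ by at most $\tau$. If $I$ is typical, then $\lfloor q_\tau(I)\rfloor\ge q(I)-\lambda$.*

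*Proof.* The first claim follows from the rule on head values. Adding a tuple cannot decrease $q_\tau$, and deleting one loses weight at most $\tau$. So if $I'$ arises from $I$ by one replacement, both values lie in $[q_\tau(I\cap I'),\,q_\tau(I\cap I')+\tau]$. As $\tau$ is an integer, the second claim follows.

For the third, repeatedly delete a tuple used by more than $\tau$ surviving witnesses. After $s$ deletions more than $\lambda$ witnesses would be lost, contradicting typicality. So the process ends earlier, having destroyed at most $\lambda$ witnesses. At least $q(I)-\lambda$ head values keep a witness. Giving weight one to one surviving witness for each of them is feasible. ∎

An algorithm is *$\eta$-indistinguishable* if replacing one tuple changes the probability of any output by a factor of at most $e^\eta$. We use Theorem 2.12 of [16]: such an algorithm satisfies $P(t\mid O)\le e^\eta P(t)$ for all $P\in\mathcal{PTLM}$, $t$ and $O$.

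*Proof of Theorem 2.4.* Fix $P$, $O$ and $t$. We may assume $0<P(t)<\delta$, since the cases $P(t)\in\{0,1\}$ are trivial.

Let $A$ be Algorithm 2.1, and let $A_0(I)$ be $\lfloor q_\tau(I)\rfloor+N$ clipped to $[0,m^v]$. By Lemma 3.6, $A_0$ is $\eta$-indistinguishable. So for $I$ drawn from $P$,
$$\Pr[A_0=O\mid t]\le e^\eta\Pr[A_0=O].$$
Also by Lemma 3.6, Step 4 agrees with $A_0$ on typical instances. With $\nu=p/(m^v+1)$, Lemma 3.5 gives
$$\Pr[A=O\mid t]\le(1-p)\Pr[A_0=O\mid t]+\nu+\xi,$$
$$\Pr[A=O]\ge(1-p)\Pr[A_0=O]+\nu-\xi .$$
Since $\epsilon\ge m^{-v}$, we have $\xi\le\epsilon\nu/3$. As $\epsilon\le1$, this gives $\nu+\xi\le(1+\epsilon)(\nu-\xi)\le e^\eta(\nu-\xi)$. Hence $\Pr[A=O\mid t]\le e^\eta\Pr[A=O]$, and
$$P(t\mid O)\le e^\eta P(t)=e^\epsilon P(t)+\gamma P(t)/\delta\le e^\epsilon P(t)+\gamma.\qquad∎$$

*Proof of Theorem 2.2.* On every instance, the maximum in Step 4 lies in $[q(I)-\lambda,\,q(I)]$, and clipping cannot increase the error. Also $\Pr[|N|\ge y]\le2e^{-\eta y/\tau}$. Counting Step 2 as a failure, the error is below
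$$\lambda+(\tau/\eta)\ln(4m)$$
except with probability $1/m$. Since $M\ge s$, we have $\tau=O(M/s)$ and $\lambda=O(M)$. Finally, $L/s\le2\max(1,\eta)$. ∎

### 3.3 Proof of the Lower Bound (Theorem 2.5)

We join two distributions with very different answers by a short chain of admissible adversaries. This is an analogue of the group-privacy arguments used for differential privacy [10].

Let $Y=\{t_1,\dots,t_r\}\subseteq K$, where $|K|\le k$. Let $\Pi,B_1,\dots,B_r$ be sets of tuples, disjoint from one another and from $K$, with $|B_j|=\lceil2/\delta\rceil$. For $0\le j\le r$, let $Q_j$ be the law of the instance consisting of the following independent parts:

- the fixed tuples $(K\setminus Y)\cup\{t_1,\dots,t_j\}$;
- a uniform subset of $\Pi$ of size $n=\lfloor\delta|\Pi|/2\rfloor$;
- one uniform tuple from each of $B_{j+1},\dots,B_r$.

**LEMMA 3.7 (CHAIN).** *If $A$ is $(\epsilon,\gamma)$-private, then every set $E$ of outputs satisfies*
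$$\Pr_{Q_r}[A\in E]\le(8e^\eta)^r\,\Pr_{Q_0}[A\in E].$$

*Proof.* Let $P_j=\frac\delta2Q_j+(1-\frac\delta2)Q_{j-1}$. It is planar and $(\delta,k)$-bounded. It is a product, over disjoint sets of tuples, of point masses, distributions on singletons, and a uniform subset of fixed size.

Products preserve total log-submodularity, so we check each factor on incomparable $T,T'$. For the first two kinds, $P_Q(T\cap T')P_Q(T\cup T')=0$. For the third, $P_Q(T)$ is proportional to $\binom{|\Pi|-|Q|}{n-|T|}$. This is log-concave in $|T|$ and has no internal zeros, which gives the inequality. Thus $P_j\in\mathcal{PTLM}$.

Put $\pi_j=\Pr_{Q_j}[A\in E]$ and $\rho=e^\epsilon\delta/2+\gamma\le3/4$. Privacy of $t_j$ under $P_j$, integrated over $E$, gives
$$\tfrac\delta2\pi_j\le\rho\big(\tfrac\delta2\pi_j+\pi_{j-1}\big).$$
Hence $\pi_j\le(8\rho/\delta)\pi_{j-1}\le8e^\eta\pi_{j-1}$. ∎

**Realizing a plan.** Take a plan $(F,S,a,(n_x))$ of weight $M$. In case (d), take the one described after Proposition 3.1. Put $c=1/(30gv)$ and $n'_x=\max(1,\lfloor cn_x\rfloor)$. Then $cn_x/2\le n'_x\le n_x$, and every subgoal $b$ satisfies
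$$\prod_{x\in vars(b)}n'_x\le\max\Big(1,\ c\prod_{x\in vars(b)}n_x\Big).$$

Choose disjoint sets $V_x\subseteq D$ of sizes $n'_x$ that avoid the constants of $q$. Let $T_b$ be the set of tuples obtained from $b$ by giving each $x$ a value in $V_x$. These sets are pairwise disjoint.

Put $K=\bigcup_{b\in S}T_b$, so that $|K|\le gck\le k/30$. In cases (a)–(d), let $Y=T_a$. In case (e), where $s=k$, let $Y=K$. In all cases $r=|Y|\le\max(1,s/30)$.

Let $\Pi$ consist of $\bigcup_{b\in F\setminus S}T_b$ and $\lceil4g/\delta\rceil$ *filler* tuples. The sets $B_j$ consist of further filler tuples. At most $(3r+5g)m/L\le m/5$ filler tuples are needed, and more than $m/2$ domain elements are still unused.

- In case (a), the filler consists of tuples $(y,\dots,y)$, with $y$ unused, in a relation other than that of $a$.
- In the other cases, it is a matching on unused nodes. No witness uses such an edge.

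Let $X$ count the $f\in\prod_xV_x$ for which $f(F\setminus S)$ lies in the random subset of $\Pi$. Under $Q_r$, each such $f$ gives a distinct witness.

**LEMMA 3.8.** *There is a constant $c_1>0$ with $\Pr[X\ge c_1M]\ge c_1$.*

*Proof.* We have $n\ge2g$ and $\delta/4\le n/|\Pi|\le\delta/2$. So $j$ given tuples of $\Pi$ are all selected with probability at most $\delta^j$, and with probability at least $(\delta/8)^j$ if $j\le g$. Hence $\mathbb EX=\Omega(M)$.

For $J\subseteq F\setminus S$, put $\omega_J=\delta^{|J|}\prod_{x\in vars(J)}n_x$. Adding $J$ to $S$ and resetting $n_x=1$ on $vars(J)$ gives a plan of weight $M/\omega_J$. By optimality, $\omega_J\ge1$.

Group the pairs $(f,f')$ by $J=\{b\in F\setminus S:f(b)=f'(b)\}$. A pair in this group agrees on $vars(J)$ and requires $2|F\setminus S|-|J|$ distinct tuples. Therefore
$$\mathbb EX^2\le\sum_J\frac{(\prod_xn'_x)^2\,\delta^{2|F\setminus S|-|J|}}{\prod_{x\in vars(J)}n'_x}=\sum_JO(M^2/\omega_J)=O(M^2).$$
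The Paley–Zygmund inequality completes the proof. ∎

*Proof of Theorem 2.5.* Put $\Phi=(8e^\eta)^r$. If $r=1$, then $\Phi\le8e+4m/L$. If $r\ge2$, then $r\le L/(30\max(1,\eta))$, and so $\Phi\le\sqrt m$. Thus $\Phi=o(m)$ in all cases, and $\Phi\le\sqrt m$ in case (e).

We claim that there are a number $q_0$ and a constant $c_2>0$ such that
$$\Pr_{Q_0}[q(I)\ne q_0]=o(1/\Phi),\qquad \Pr_{Q_r}[q(I)\ge q_0+c_2M]\ge c_2. \tag{3}$$
For a full query and $q_0=0$, the second part is Lemma 3.8.

(a) Under $Q_0$ the relation of $a$ is empty, so $q(I)=0$.

(b) Under $Q_0$, sending each $V_x$ to $x$ maps the non-filler edges homomorphically into $h\setminus\{a\}$. Since $h$ is a core, $q(I)=0$.

(c) By (1), $S=F$. The answer is $q_0=q(K\setminus Y)$ under $Q_0$ and $q(K)$ under $Q_r$. The latter is larger by at least $\prod_xn'_x=\Omega(M)$.

(d) Under $Q_0$ no edge leaves $z$, so $q(I)=0$. Under $Q_r$, suppose that two distinct paths counted by $X$ have the same endpoint. Their union has some number $j\le2i$ of random edges. Each of its nodes beyond $V_{x_1}$ is entered by a random edge, and one is entered by two, so there are at most $j-1$ such nodes. The expected number of such pairs is therefore
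$$O\Big(s^2\sum_{j\le 2i}m^{j-1}\delta^j\Big)=o(1).$$
Thus $q(I)=X$ with probability $1-o(1)$, and Lemma 3.8 applies.

(e) Under $Q_0$, the only non-filler edges are random edges of $\Pi$. By (1), they map homomorphically to a forest, so they form a bipartite graph. If $h$ has an odd cycle, then $q(I)=0$. If $h$ has $i$ nodes and $j>i$ edges, then $\Pr[q(I)\ne0]\le m^i\delta^j\le L^j/m=o(1/\Phi)$.

This proves (3). Now suppose that $A$ is $(\epsilon,\gamma)$-private and $(\Sigma,\Gamma)$-useful with $2\Sigma\le c_2M$. For $E=[q_0+\Sigma,\infty)$,
$$\Pr_{Q_r}[A\in E]\ge c_2(1-\Gamma/m),\qquad \Pr_{Q_0}[A\in E]\le\Gamma/m+o(1/\Phi)=o(1/\Phi).$$
This contradicts Lemma 3.7. ∎

## 4. EXTENSIONS

### 4.1 Stronger Adversaries

The theorems locate how large the adversary's prior probabilities may become before polylogarithmic error is lost.

**COROLLARY 4.1 (THRESHOLD).** *Let $\epsilon$ and $\Gamma\ge1$ be constant, let $k=L^{O(1)}$, and let $q$ be as in Theorem 2.5(a) or (b). If $u(S)\le\alpha|F\setminus S|$ for every image $F$ and every nonempty $S\subseteq F$, the optimal error is $L^{O(1)}$. Otherwise it is $m^{\Omega(1)}$.*

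*Proof.* The best weight for a given $F$ and $S$ lies between $\mu(S)$ and $k^g\mu(S)$, and $\mu(S)=m^{u(S)-\alpha|F\setminus S|}L^{|F\setminus S|}$. Apply Theorems 2.2, 2.4 and 2.5. ∎

**Example.** Consider $\Delta$, with any $\alpha$ and any $k\le m$. Plans with $|S|=3$ have best weight $k\sqrt s$, attained at $(\sqrt s,\sqrt s,k/\sqrt s)$. Plans with $|S|=2$ have weight at most $sk\delta\le k\sqrt s$. Plans with $|S|=1$ have best weight $sm\delta^2$. For fixed $\epsilon$, the optimal error is therefore
$$\Theta\big(k\sqrt s+s\,m\,\delta^2\big).$$
In particular, the bounds for $\Delta$ in Table 1 remain valid for every $\alpha>1/2$, while $\alpha<1/2$ forces polynomial error.

### 4.2 Additive Noise Is Not Enough

For $\gamma=0$, no choice of data-independent noise reaches the optimal error $\Theta(L^{3/2})$ for triangles.

**PROPOSITION 4.2.** *Take standard parameters and fix $\Gamma$. Let $A(I)=\Delta(I)+N$, where the law of $N$ does not depend on $I$. If $A$ is $(\epsilon,0)$-private and $(\Sigma,\Gamma)$-useful, then $\Sigma=\Omega(L^2)$.*

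*Proof.* Let $K$ consist of an edge $t$ and $\lfloor(k-1)/2\rfloor$ two-edge paths that close it to a triangle. Apply Lemma 3.7 with $Y=\{t\}$, taking $\Pi$ and $B_1$ to be filler. The answer is $0$ under $Q_0$ and a fixed $w=\Theta(L)$ under $Q_1$. Hence $\Pr[N\ge y-w]\le8e\Pr[N\ge y]$ for every real $y$.

Iterate this $r=\lfloor L/4\rfloor$ times, starting from $y=\Sigma$. We get $\Pr[N\ge\Sigma-rw]\le(8e)^r\Gamma/m=o(1)$. Since $\Pr[N>-\Sigma]=1-o(1)$, we must have $2\Sigma>rw$. ∎

## 5. DISCUSSION & RELATED WORK

### 5.1 Recap

The algorithm of [16] calibrates its noise to the influence that the adversary expects one tuple to have. We have shown that, for the queries of Theorem 2.5, the optimal error is the largest expected *combined* influence of $s$ tuples. The privacy parameters determine $s$, which ranges from $1$ to $\log m$. The model, the uniform fallback, and the passage from indistinguishability to $\mathcal{PTLM}$ adversaries are due to Rastogi et al.

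### 5.2 Related Differential Privacy Results

Later work on joins and subgraph counts has mostly kept differential privacy and accepted instance-dependent error. Karwa et al. [12] extend smooth sensitivity [14] to further patterns. Blocki et al. [3] obtain accuracy on restricted classes of graphs. Chen and Zhou [4] handle unrestricted joins, and Dong and Yi [6] prove neighborhood optimality for full conjunctive queries. These algorithms give a stronger privacy guarantee than ours, and so cannot have polylogarithmic error on all inputs.

Our truncation is taken from [13, 4, 5]. Measuring error by the effect of deleting several records also underlies the shifted inverse mechanism [8]. We add the cap in Step 4, the sharp bound on this effect under every admissible prior, and the matching lower bounds.

**Other Related Work.** Tramèr et al. [20] observed that bounded priors permit a larger differential privacy parameter, and our choice of $\eta$ uses the same idea. The Wasserstein mechanism for Pufferfish privacy [18] and its generalization [15] add data-independent noise, so in the present model they are subject to Proposition 4.2. Safe extensions and closures come from the theory of sparse random graphs [17, 19]. Product instances like those in Section 3.3 are the standard extremal examples for subgraph counts and join sizes [1, 2].

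### 5.3 Open Questions and Future Work

Two gaps remain. When $\eta<1$, our upper and lower bounds differ by a factor $1/\eta\le1/\epsilon$. Also, Theorem 2.5 does not cover every query. Exposure cannot be a lower bound for all queries: a planar adversary already knows the total number of tuples, so that count can be released exactly. Among connected patterns with standard parameters and $\gamma=0$, the cases not covered are non-core trees and non-core patterns consisting of one even cycle with trees attached. For these, the randomness of the prior may itself hide an edge, and we do not know whether our upper bound is tight.
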